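# Integrated Beta When Market Volatility Can Vanish: Minimax Rates and a Local-Time Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for integrated beta assumes that market volatility stays away from zero. We ask how accurately integrated beta can be estimated from noisy high-frequency prices without this assumption. For every bounded stationary volatility process with diffusive increments, we determine the minimax mean squared error up to constants. One recursive estimator attains it, allowing for leverage and for price-dependent, autocorrelated noise. With $m$ observations per day, the usual order $m^{-1/2}$ is attainable if and only if $\mathbb E[\sigma_0^{-3}]<\infty$. For capped square-root volatility with Feller ratio $\nu$, the order is $m^{-(2+\nu)/7}$ for $\nu<3/2$, $m^{-1/2}\log m$ for $\nu=3/2$, and $m^{-1/2}$ for $\nu>3/2$. When the Feller condition fails, we prove a stable central limit theorem at the optimal rate $m^{-(2+\nu)/14}$. Its conditional variance is an integral against the local time of market variance at zero.

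**Key words and phrases:** Feller condition, high-frequency financial data, local time, microstructure noise, time-varying beta.

**JEL classification:** C14, C22, C58

## 1 Introduction

The beta of an asset describes its response to market movements, so it can be measured only while the market moves. High-frequency estimation began with ratios of realized covariance to realized variance (Barndorff-Nielsen and Shephard, 2004). To accommodate intraday variation, Mykland and Zhang (2009), Jacod and Rosenbaum (2013) and Aït-Sahalia, Kalnina and Xiu (2020) aggregated local estimates, and Kolokolov and Yu (2026) used splines. Chen (2018) incorporated microstructure noise. Oh, Kim and Wang (2023) allowed the noise to be autocorrelated and price-dependent, and their $RIB$ estimator converges at the rate $m^{-1/4}$.

These results on integrated beta require market volatility $\sigma$ to be locally bounded away from zero. The dynamic analysis of Oh, Kim and Wang also needs a mean squared error of order $m^{-1/2}$, which they obtain from a bounded 32nd moment of $\sigma^{-1}$. In the Heston (1993) model, the first requirement is the Feller condition $\nu\ge1$, and the second is $\nu>16$. Calibrated models often have $\nu<1$ (Andersen, 2008). Volatility then vanishes on a random fractal set, and the $\sigma^{-4}$ term in the asymptotic variance of $RIB$ is not integrable. This raises the question of which conditions are necessary, and what can be achieved when they fail.

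In this paper, we answer that question through one functional of the volatility path. We propose an estimator that defers the weight of quiet periods to later, more informative observations, and we bound its risk by this functional. We prove a matching lower bound, even for estimators that observe the volatility path. The necessary and sufficient inverse moment turns out to be the third. For square-root volatility, we compute the rates for every $\nu>0$ and derive the limit distribution when $\nu<1$. To our knowledge, these are the first such results for integrated beta with vanishing market volatility.

The closest related problem is estimation without overlap. Khan and Tamer (2010) showed that inverse-weighted functionals can have irregular rates. Mou, Ding, Wainwright and Bartlett (2023) obtained instance-dependent minimax risks, including for designs with isolated singularities. Their designs are observed and i.i.d. Here the design is latent, the regressor is measured with error, and beta may be correlated with both.

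Our construction borrows pre-averaging from Jacod et al. (2009) and volatility-dependent windows from Jacod and Mykland (2015). Recursive predictable weights were used to remove regression bias by Deshpande et al. (2018). Our weights follow the Riccati equation of Kalman–Bucy filtering, and our risk functional is a one-sided version of Otelbaev's length scale from Sturm–Liouville theory.

Section 2 introduces the estimator and the general bounds. Section 3 treats square-root volatility, and Section 4 concludes. All proofs are in the Appendix.

## 2 Deferred-weight integrated beta estimator

### 2.1 Model setup

On a filtered probability space, with $t\in[0,1]$, let
$$
\begin{aligned}
dX_{1,t}&=\mu_{1,t}\,dt+\sigma_t\,dB_t,\\
dX_{2,t}&=\beta_t\,dX_{1,t}+\mu_{2,t}\,dt+q_t\,dW_t,\\
d\beta_t&=\mu_{\beta,t}\,dt+\sigma_{\beta,t}^\top\,d\mathbf W_t .
\end{aligned}
$$
Here $B$ and $W$ are the first two coordinates of a standard Brownian motion $\mathbf W$. The target is $I\beta=\int_0^1\beta_t\,dt$, and we observe
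$$
Y_{a,i}=X_{a,i/m}+\vartheta_{a,i/m}\,\chi_{a,i},\qquad a=1,2,\quad i=1,\dots,m .
$$
A continuous adapted process $\phi$ has *property* (H) if, for every $p\ge1$,
$$
\mathbb E\Big[\sup_{t\le s\le t+h}|\phi_s-\phi_t|^p\,\Big|\,\mathcal F_t\Big]\le C_ph^{p/2}\quad\text{for all }t,h .
$$

**Assumption 1.** The processes $\mu_1,\mu_2,\mu_\beta,\sigma,q,\beta,\sigma_\beta,\vartheta_1,\vartheta_2$ are progressively measurable and bounded, and $\sigma\ge0$. The processes $\sigma,\mu_1,\mu_2$ have property (H).

**Assumption 2.** The sequence $(\chi_{1,i},\chi_{2,i})$ is stationary, centered and independent of $\mathcal F_1$. Its absolute regularity coefficients are $O(k^{-4})$. For every $p\ge1$, $a=1,2$ and real $z_1,\dots,z_n$,
$$
\Big\|\sum_{i=1}^nz_i\chi_{a,i}\Big\|_p\le C_p\sqrt n\max_i|z_i| .
$$

**Remark 1.** No lower bound is imposed on $\sigma$, and the dependence among prices, volatility and beta is unrestricted. Assumption 2 covers stable Gaussian VAR noise. In other respects the setting is narrower than that of Oh, Kim and Wang, who allow jumps and unbounded coefficients.

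### 2.2 Deferred-weight integrated beta estimator

For simplicity, let $m=N^3$ and $t_j=j/N$. Block $j$ is the interval $(t_j,t_{j+1}]$, for $0\le j<N$. Each block consists of $N$ cells of $N$ observations, and we first average the prices within each cell.

Call an integer $k$ *admissible* if $1\le k\le N^{2/3}\wedge(N/8)$. Put $w=\lfloor N/(8k)\rfloor$ and $a_k=N\sqrt{3k}$. Divide the first $8wk$ cells of block $j$ into $k$ windows of $8w$ cells. In window $l$, take the $2w$ cells numbered $1$ modulo $4$, and set
$$
P_l=a_k\big(\text{mean of }Y_1\text{ over the last }w\text{ of them}-\text{mean over the first }w\big).
$$
Define $\tilde P_l$ and $Q_l$ in the same way from $Y_1$ and $Y_2$, respectively, using the cells numbered $3$ modulo $4$. Let
$$
\hat J_j(k)=\sum_{l=1}^kP_l\tilde P_l,\qquad \hat\Gamma_j(k)=\sum_{l=1}^kP_lQ_l .
$$
The factors in each product use separated cells, so no noise correction is needed.

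For $j\ge1$, let $K_j$ be the largest admissible $k$ with $\hat J_{j-1}(k)\ge k^3$, or $1$ if there is none. Write $\hat J_j=\hat J_j(K_j)$ and $\hat\Gamma_j=\hat\Gamma_j(K_j)$. Starting from $u_0=0$ and $u_1=1/N$, define
$$
G_j=\min\Big\{\hat J_j\vee1,\frac N{2u_j}\Big\},\qquad u_{j+1}=u_j+\frac1N-\frac{u_j^2G_j}N .\tag{2.1}
$$
The *deferred-weight integrated beta* estimator is
$$
DIB=\frac1N\sum_{j=1}^{N-1}u_j^2\,\hat\Gamma_j ,
$$
truncated to $[-\log m,\log m]$.

The variable $u_j$ is the elapsed time whose weight has not yet been assigned to data. It accumulates while the market is quiet and is spent when the market moves.

### 2.3 Asymptotic theory

A market return emerges from the noise over a window of length $1/(\sqrt m\,\sigma)$, and each such window carries information of order $\sigma^2$ about beta. This motivates the definitions
$$
J_t=\sqrt m\,\sigma_t^3,\qquad
\ell_t=\max\Big\{\ell\in[0,t]:\ \ell\int_{t-\ell}^tJ_s\,ds\le1\Big\},\qquad
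\mathcal T_m=\int_0^1\ell_t^2\,dt .
$$
Thus $\ell_t$ is the look-back length at which sampling variance equals the diffusive variation of beta. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(m^{-p})$ for every $p$.

**Theorem 1.** *Under Assumptions 1 and 2, for all large $m$,*
$$
\mathbb E[(DIB-I\beta)^2]\le C\,\mathbb E[\mathcal T_m+\ell_1^2],
$$
*where $C$ depends only on the constants in the assumptions.*

For the lower bound, fix any $\sigma$ satisfying Assumption 1. Its *reference model* has $X_{a,0}=\mu_a=0$, $q=\vartheta_a=1$, i.i.d. $N(0,I_2)$ noise, and $\beta=\arctan Z$. Here $Z$ is a Brownian motion, and $\sigma,B,W,Z$ are independent.

**Theorem 2.** *In the reference model, there are $c>0$ and $\sigma$-measurable events $\Omega_m$ of overwhelming probability with the following property. Every function $\hat\psi$ of the data and the path of $\sigma$ satisfies*
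$$
\mathbb P\big(|\hat\psi-I\beta|\ge c\sqrt{\mathcal T_m}\ \big|\ \sigma\big)\ge1/3\quad\text{on }\Omega_m .
$$

Now fix the law of $\sigma$, and fix constants in Assumptions 1 and 2 large enough to include its reference model. Let $\mathcal R_m$ be the minimax mean squared error over all models with this law and these constants.

**Corollary 1.** *If $\sigma$ is stationary, then $\mathcal R_m\asymp\mathbb E[\mathcal T_m]\asymp\mathbb E[\ell_1^2]$, and $DIB$ attains this order. Moreover:*

*(a) $\mathcal R_m=O(m^{-1/2})$ if and only if $\mathbb E[\sigma_0^{-3}]<\infty$;*

*(b) $\mathcal R_m\to0$ if and only if, almost surely, $\sigma$ vanishes identically on no interval.*

Corollary 1 shows that one estimator is rate-optimal for all these volatility laws simultaneously. Within this class, part (a) says exactly when some estimator can satisfy the mean square condition behind the dynamic analysis of Oh, Kim and Wang, their Assumption 3(f).

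## 3 Integrated beta under square-root volatility

### 3.1 Minimax rates

Let $\sigma_t^2=V_t\wedge\bar V$, where $\bar V>0$ is an arbitrary cap and $V$ is the stationary solution of
$$
dV_t=\kappa(\theta-V_t)\,dt+\gamma\sqrt{V_t}\,d\tilde B_t,\qquad \kappa,\theta,\gamma>0 .\tag{3.1}
$$
The Brownian motion $\tilde B$ may be correlated with $\mathbf W$. The Feller ratio is $\nu=2\kappa\theta/\gamma^2$, and $V$ can reach zero exactly when $\nu<1$.

**Theorem 3.** *This $\sigma$ has property (H), and*
$$
\mathcal R_m\asymp
\begin{cases}
m^{-(2+\nu)/7},&0<\nu<3/2,\\
m^{-1/2}\log m,&\nu=3/2,\\
m^{-1/2},&\nu>3/2 .
\end{cases}
$$

**Remark 2.** The Feller condition does not suffice for the usual mean square rate. For $1\le\nu\le3/2$, volatility never reaches zero, yet rare close approaches prevent every estimator from having risk $O(m^{-1/2})$.

### 3.2 Asymptotic distribution

Let $\nu<1$ and $r_m=m^{-(2+\nu)/7}$. We normalize the local time of $V$ at zero by
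$$
L_t=\lim_{\eta\downarrow0}\eta^{-\nu}\int_0^t\mathbf 1_{\{V_s\le\eta\}}\,ds .
$$
Up to a null set, $\{L_1>0\}$ is the event that volatility reaches zero during the day.

Let $\rho$ be a Bessel process of dimension $2\nu$ started at zero. Define $L^\rho$ by the same formula with $\rho^2$ in place of $V$, and let $f'=1-\rho^3f^2$ with $f_0=0$. We show that
$$
c_\nu=\lim_{T\to\infty}\frac1{L_T^\rho}\int_0^Tf_s^2\,ds\tag{3.2}
$$
exists almost surely and is a constant in $(0,\infty)$. Put
$$
\Lambda_t=c_\nu(\gamma/2)^{(8\nu-12)/7}L_t,\qquad \Psi_t=q_t^2\big(1+48R_{11}\vartheta_{1,t}^2\big),
$$
where $R_{11}=\sum_{i\in\mathbb Z}\mathbb E[\chi_{1,0}\chi_{1,i}]$.

**Assumption 3.** The processes $q,\vartheta_1,\sigma_\beta$ have property (H), and the filtration is generated by $\mathcal F_0$ and $\mathbf W$.

**Theorem 4.** *Under Assumptions 1–3 and (3.1) with $\nu<1$,*
$$
m^{(2+\nu)/14}(DIB-I\beta)\to\Sigma^{1/2}\mathcal Z\quad\mathcal F_1\text{-stably},\qquad
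\Sigma=\int_0^1\big(\Psi_t+|\sigma_{\beta,t}|^2\big)\,d\Lambda_t ,
$$
*where $\mathcal Z$ is standard normal and independent of $\mathcal F_1$. In the reference model, no estimator has error $o_p(m^{-(2+\nu)/14})$ on $\{L_1>0\}$.*

Theorem 4 shows that the whole limiting variance comes from a set of times of Lebesgue measure zero. Unlike the regular limit, it also involves the volatility of beta, because beta continues to move while the market is quiet.

For inference, define
$$
U_m=\frac1N\sum_{j=1}^Nu_j^2,\qquad \hat S_m=\frac1{N^2}\sum_{j=1}^{N-1}u_j^4\sum_{l=1}^{K_j}P_l^2Q_l^2 ,
$$
where the inner sum is computed in block $j$ with $k=K_j$.

**Proposition 1.** *Under the assumptions of Theorem 4, $U_m/r_m\to\Lambda_1$ and $\hat S_m/r_m\to\int_0^1\Psi_t\,d\Lambda_t$ in probability.*

Suppose that $|\sigma_\beta|\le\bar s$ for a known $\bar s>0$. Given $\{L_1>0\}$, the interval
$$
DIB\pm z_{\alpha/2}\,(\hat S_m+\bar s^2U_m)^{1/2}
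$$
then has asymptotic coverage at least $1-\alpha$, with equality if $|\sigma_\beta|\equiv\bar s$. It requires no estimate of $\nu$, $\gamma$ or $c_\nu$.

## 4 Conclusion

Integrated beta remains estimable when market volatility reaches zero, and $\mathcal T_m$ determines the attainable accuracy. Under stationarity, the usual mean square rate requires exactly three inverse moments of volatility. When the Feller condition fails, the optimal rate is slower and the limit law is governed by local time.

Our optimality statements concern rates. We have not optimized constants or studied finite-sample performance, and jumps and rough volatility lie outside our assumptions.

## References

Aït-Sahalia, Y., Kalnina, I. and Xiu, D. (2020). High-frequency factor models and regressions. *J. Econometrics* 216.

Andersen, L. (2008). Simple and efficient simulation of the Heston stochastic volatility model. *J. Comput. Finance* 11.

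Barndorff-Nielsen, O. E. and Shephard, N. (2004). Econometric analysis of realized covariation. *Econometrica* 72.

Chen, R. Y. (2018). Inference for volatility functionals of multivariate Itô semimartingales observed with jump and noise. arXiv:1810.04725.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Heston, S. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.* 6.

Jacod, J., Li, Y., Mykland, P., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119.

Jacod, J. and Mykland, P. (2015). Microstructure noise in the continuous case: approximate efficiency of the adaptive pre-averaging method. *Stochastic Process. Appl.* 125.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* 41.

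Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kingman, J. F. C. (1973). Subadditive ergodic theory. *Ann. Probab.* 1.

Kolokolov, A. and Yu, S. (2026). Realized regularized regressions. arXiv:2604.23023.

Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

Mykland, P. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. *Econometrica* 77.

Oh, M., Kim, D. and Wang, Y. (2023). Robust realized integrated beta estimator with application to dynamic analysis of integrated beta. arXiv:2301.06742.

Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

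## Appendix. Proofs

Throughout, $m$ is large. The positive constants $c,C$ do not depend on $m$, but may depend on $p$ and $\eta$ where these appear. The definition of $\ell$ gives
$$
\ell_t\ge t\wedge cm^{-1/4},\qquad \ell_t\le\ell_s+t-s\quad(s\le t).\tag{A.1}
$$
Hence $\mathcal T_m\ge cm^{-1/2}$ and $\sup_t\ell_t^3\le3\mathcal T_m$.

We first reduce to independent cells. For $n$ segments of an absolutely regular sequence separated by gaps of length $k$, the joint law is within $n$ times the $k$th coefficient of the product law in total variation (Yu, 1994, Corollary 2.7). The estimator uses at most $N^2$ cells, separated by at least $N$ observations. Making their noise vectors independent therefore costs $O(m^{-2/3})$ in total variation, jointly with $\mathcal F_1$. This changes the risk by $O(m^{-2/3}\log^2m)$ and does not affect the limit theorems.

We make this replacement in Sections A.1 and A.4. We then drop the truncation, which can only reduce the error and is asymptotically inactive in Theorem 4.

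Let $\mathcal H_j$ be generated by $\mathcal F_{t_j}$ and the noise used up to $t_j$. Write $\mathbb E_j$, $\mathbb P_j$ and $\|\cdot\|_{p,j}$ for conditional expectation, probability and norm given $\mathcal H_j$. Put
$$
x(t)=1+\sqrt N\sigma_t\le C\sqrt N,\qquad x_j=x(t_j).
$$
By (H), the oscillation of $x(\cdot)$ over a block has bounded conditional moments of all orders.

### A.1 Proof of Theorem 1

#### A.1.1 Properties of the block statistics

Let $\xi_j(k)=\hat\Gamma_j(k)-\beta_{t_{j+1}}\hat J_j(k)$ and $\xi_j=\xi_j(K_j)$.

**Lemma 1.** *For admissible $k$, $p\ge2$ and $x=x_j$,*
$$
\begin{aligned}
\|\hat J_j(k)-kx^2\|_{p,j}&\le C\sqrt k\,(x+k)^2,\\
\|\xi_j(k)\|_{p,j}&\le C\sqrt k\,(x+k)(\sqrt N+k),\\
|\mathbb E_j\xi_j(k)|&\le C\{1+\sqrt{k/N}\,(x+k)^2\}.
\end{aligned}
$$

**Proof.** A window has length $h=8w/N^2\le1/(kN)$. The price components of $P_l$ and $\tilde P_l$ are $a_k\int g_l\,dX_1$ and $a_k\int\tilde g_l\,dX_1$. The deterministic functions $g_l,\tilde g_l$ are supported on the window and lie within $C/w$ of the tent function of height one. Therefore
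$$
a_k^2\int g_l^2,\quad a_k^2\int\tilde g_l^2,\quad a_k^2\int g_l\tilde g_l\quad\text{all equal }N\{1+O(k/N)\}.\tag{A.2}
$$
Condition on $\mathcal F_1$ and use Assumption 2 and the independence of the cells. Each noise component then has $L^p$ norm at most $Ca_k(wN)^{-1/2}\le Ck$. With $R_l=Q_l-\beta_{t_j}\tilde P_l$, it follows that
$$
\|P_l\|_{p,j}+\|\tilde P_l\|_{p,j}\le C(x+k),\qquad \|R_l\|_{p,j}\le C(\sqrt N+k).
$$

Let $\mathbb E^l$ denote conditioning on the past at the start of window $l$. The noise contributes nothing to $\mathbb E^l[P_l\tilde P_l]$ or $\mathbb E^l[P_lR_l]$, since the factors use independent cells.

The drifts of $X_1$ and $X_2-\beta_{t_j}X_1$ have property (H). In a product of a drift integral and a martingale integral, subtracting the initial value of the drift leaves the conditional mean unchanged. All terms involving a drift therefore contribute $O(a_k^2h^2)=O(1/k)$. Thus
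$$
\begin{aligned}
\mathbb E^l[P_l\tilde P_l]&=a_k^2\int g_l\tilde g_l\,\mathbb E^l[\sigma_s^2]\,ds+O(1/k),\\
\mathbb E^l[P_lR_l]&=a_k^2\int g_l\tilde g_l\,\mathbb E^l[(\beta_s-\beta_{t_j})\sigma_s^2]\,ds+O(1/k).
\end{aligned}\tag{A.3}
$$
Within the block, Assumption 1 gives
$$
N\|\sigma_s^2-\sigma_{t_j}^2\|_{p,j}\le Cx,\qquad
N\|(\beta_s-\beta_{t_j})\sigma_s^2\|_{p,j}\le\frac{Cx^2}{\sqrt N},\qquad
N\big|\mathbb E_j[(\beta_s-\beta_{t_j})\sigma_s^2]\big|\le\frac{Cx}{\sqrt N}.
$$
For the last bound, split $\sigma_s^2$ into $\sigma_{t_j}^2$ and its increment.

The sum over $l$ of the first line of (A.3) is within $C(kx+k^2x^2/N)$ of $kx^2$ in conditional $L^p$. Since $k^2/N\le\sqrt k$, Burkholder's inequality over the windows proves the first claim. The other two follow in the same way from
$$
\xi_j(k)=\sum_lP_lR_l-(\beta_{t_{j+1}}-\beta_{t_j})\hat J_j(k).
$$
For the conditional mean of the last term, split $\hat J_j(k)$ into $kx^2$ and the remainder just bounded. ∎

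**Lemma 2.** *For $j\ge1$, $p\ge2$, $\eta\in(0,1)$ and $x=x_{j-1}$,*
$$
\|K_j\|_{p,j-1}\le Cx,\qquad\|\hat J_j\|_{p,j-1}\le Cx^3,\qquad\|\xi_j\|_{p,j-1}\le C\sqrt N\,x^{3/2},
$$
$$
\mathbb P_{j-1}\big(|K_j/x-1|+|\hat J_j/x^3-1|>\eta\big)\le Cx^{-p}.
$$
*Moreover, $\omega_j=|\mathbb E_j\xi_j|+(1-\hat J_j)_+$ satisfies $\mathbb E_{j-1}\omega_j^2\le C(1+x^5/N)$.*

**Proof.** For $k\ge(1+\eta)x$, the event $\hat J_{j-1}(k)\ge k^3$ requires a deviation of at least $ck^3$ from $kx^2$. By Lemma 1, its probability is at most $Ck^{-p}$ for every $p$. Summing over $k$ bounds the moments and the upper tail of $K_j$.

For large $x$, take $k=\lfloor(1-\eta)x\rfloor$, which is admissible. The event $\hat J_{j-1}(k)<k^3$ requires a deviation of at least $cx^3$, so it has probability at most $Cx^{-p}$. For bounded $x$, the probability claim is trivial.

Now apply Lemma 1 at the $\mathcal H_j$-measurable value $K_j$, using $\|x_j-x\|_{p,j-1}\le C$. This gives the claims for $\hat J_j$, $\xi_j$ and $\mathbb E_j\xi_j$. Finally,
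$$
\|(1-\hat J_j)_+\|_{2,j-1}\le Cx^3\,\mathbb P_{j-1}(\hat J_j<1)^{1/4}\le C .\qquad∎
$$

#### A.1.2 Properties of the weights

Let $\tilde u_j=u_{j-1}+1/N$, which is $\mathcal H_{j-1}$-measurable. By (2.1), for $j\ge1$,
$$
1/N\le u_j\le t_j,\qquad \tilde u_j/2\le u_j\le\tilde u_j .\tag{A.4}
$$
Let $\bar J_j$ and $\underline J_j$ be the supremum and infimum of $x(t)^3$ over block $j$.

**Lemma 3.** *Fix $\eta\in(0,1/2]$. With overwhelming probability, the following hold for all indices for which the terms are defined.*

*(a) The oscillation of $x(\cdot)$ over each block is at most $N^{1/100}$.*

*(b) If $x_{j-1}>N^{1/10}$, then $|\hat J_j/x_{j-1}^3-1|\le\eta$. Otherwise $|\hat J_j|\le N^{1/3}$.*

*(c) For $i<j$,*
$$
\frac1N\sum_{l=i}^{j-1}(\hat J_l\vee1)\ge c\int_{t_i}^{t_j}J_t\,dt-1,\qquad
\frac1N\sum_{l=i}^{j-1}\bar J_l\le C\Big(1+\int_{t_i}^{t_j}J_t\,dt\Big).
$$

*(d) $u_j(\hat J_j\vee1)\le N^{5/6}$, and hence $G_j=\hat J_j\vee1$.*

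*(e) $u_j\le C\ell_{t_j}$, and $U_m\le C\mathcal T_m$.*

**Proof.** Parts (a) and (b) follow from (H), Lemma 2 and a union bound.

(c) Let $Z_l$ be any of $\hat J_l\vee1$, $\bar J_l$ and $\underline J_l$. Set $x_{-1}=x_0$ and $\mathcal H_{-1}=\mathcal H_0$. In each case $Z_l\ge1$, and $Z_l$ satisfies the moment and probability bounds stated for $\hat J_l$ in Lemma 2. Hence $\mathbb E_{l-1}Z_l\asymp x_{l-1}^3$. Also, w.o.p., $Z_l\asymp x_{l-1}^3$ whenever $x_{l-1}>N^{1/10}$.

The variables $\mathbf 1_{\{x_{l-1}\le N^{1/10}\}}(Z_l-\mathbb E_{l-1}Z_l)$ are martingale differences along even indices and along odd indices. Their $L^p$ norms are $O(N^{3/10})$, so their maximal partial sum has $L^p$ norm $O(N^{4/5})$. Thus, w.o.p., over every range of indices,
$$
c\sum x_{l-1}^3-N^{9/10}\le\sum Z_l\le C\sum x_{l-1}^3+N^{9/10}.
$$
Combine these bounds with $J_t\le\bar J_l$ and $\underline J_l\le4(1+J_t)$ on block $l$.

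(d) Suppose that the inequality fails at $j$. By (b) and (A.4), we have $x_{j-1}\ge cN^{5/18}$, $u_j\ge cN^{-2/3}$ and $j\ge cN^{1/3}$.

For $j-N^{1/5}\le i\le j$, parts (a) and (b) give $\hat J_i\ge c\hat J_j$. Also $u_i\ge u_j-N^{-4/5}\ge u_j/2$. Therefore $u_iG_i/N\ge cN^{-1/6}$. Iterating (2.1) gives $u_j\le\exp(-cN^{1/30})+N^{-4/5}$, a contradiction.

(e) Let $d=t_j-t_i$ be the smallest multiple of $1/N$ that is at least $\ell_{t_j}$. By (A.1), $d\le2\ell_{t_j}$, so we may assume $u_j>2d$. Then $u_l>u_j/2$ for $i\le l\le j$. In particular $i\ge1$, so $\ell_{t_j}<t_j$ and $\int_{t_i}^{t_j}J\ge1/\ell_{t_j}$.

For $i\le l<j$, the bound $u_{l+1}\le2u_l$ gives
$$
\frac1{u_{l+1}}-\frac1{u_l}=\frac{u_l^2G_l-1}{Nu_lu_{l+1}}\ge\frac{G_l}{2N}-\frac4{Nu_j^2}.
$$
Summing and using (c) and (d), we obtain $6/u_j\ge c/\ell_{t_j}-1$. Since $u_j\le1$, this proves the first claim. The second follows from (A.1). ∎

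#### A.1.3 A key decomposition

By (2.1) and summation by parts, $DIB-I\beta=\mathcal D_1+\mathcal D_2+\mathcal D_3+\mathcal D_4$, where
$$
\begin{aligned}
\mathcal D_1&=\frac1N\sum_{j=1}^{N-1}u_j^2(\xi_j-\mathbb E_j\xi_j),&
\mathcal D_2&=\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}(u_j+s-t_j)\,d\beta_s,\\
\mathcal D_3&=\frac1N\sum_{j=1}^{N-1}u_j^2\{\mathbb E_j\xi_j+\beta_{t_{j+1}}(\hat J_j-G_j)\},&
\mathcal D_4&=-u_N\beta_{t_N}.
\end{aligned}
$$
All these variables have polynomially bounded moments. The exceptional event in Lemma 3 therefore contributes $o(1/m)$ to the expectations below.

Multiply the increment in (2.1) by $u_{j+1}^2+u_ju_{j+1}+u_j^2$ and sum over $j$. Since $u_N^3\ge0$, we obtain $N^{-1}\sum u_j^4G_j\le3U_m$.

Put $S_m=N^{-1}\sum_{j=1}^{N-1}u_j^4x_{j-1}^3$. Using (A.4), $x_{j-1}^3\le C\,\mathbb E_{j-1}[\hat J_j\vee1]$ and Lemma 3, we get
$$
\mathbb ES_m\le C\,\mathbb EU_m+o(1/m)\le C\,\mathbb E\mathcal T_m .
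$$
Martingale orthogonality, (A.4) and Lemma 2 give
$$
\mathbb E\mathcal D_1^2\le C\,\mathbb ES_m,\qquad \mathbb E\mathcal D_2^2\le C(\mathbb EU_m+N^{-2}).
$$
By Lemma 3(d) and Cauchy–Schwarz, w.o.p.,
$$
\mathcal D_3^2\le\frac CN\sum_ju_j^4\omega_j^2 .\tag{A.5}
$$
Since $1+x_{j-1}^5/N\le Cx_{j-1}^3$, the right side has expectation at most $C\,\mathbb ES_m$. Finally, $|\mathcal D_4|\le C\ell_1$ w.o.p. This proves Theorem 1. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Fix a path of $\sigma$, and let $\beta,\beta^*$ be paths bounded by $\pi/2$. In the reference model, the corresponding laws of the data satisfy*
$$
\mathrm{KL}\le\frac CN\sum_j\bar J_jd_j^2,\qquad d_j=\sup_{\text{block }j}|\beta-\beta^*| .
$$

**Proof.** Let $\mathsf D[\phi]$ be the diagonal matrix with entries $\int_{(i-1)/m}^{i/m}\phi$. With $Y_{a,0}=0$, the observed increments are centered Gaussian with covariance
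$$
\mathsf C_\beta=\begin{pmatrix}\mathsf D[\sigma^2]+\mathsf N&\mathsf D[\beta\sigma^2]\\ \mathsf D[\beta\sigma^2]&\mathsf D[1+\beta^2\sigma^2]+\mathsf N\end{pmatrix},
\qquad z^\top\mathsf Nz=\sum_{i<m}(z_i-z_{i+1})^2+z_m^2 .
$$
Let $\mathsf L$ be the direct sum of the path Laplacians of the blocks. Then $\mathsf N\succeq\mathsf L$, and $\mathsf N\succeq\varepsilon I$ for some $\varepsilon\in(0,1/m]$. Since $\beta\sigma$ is bounded, both covariance matrices dominate $c\operatorname{diag}(\mathsf A_1,\mathsf A_2)$, where
$$
\mathsf A_1=\mathsf D[\sigma^2]+\mathsf L+\varepsilon I,\qquad\mathsf A_2=m^{-1}I+\mathsf L .
$$

The symmetrized divergence equals $\frac12\operatorname{tr}(\mathsf C_\beta^{-1}\Delta\mathsf C_{\beta^*}^{-1}\Delta)$, with $\Delta=\mathsf C_\beta-\mathsf C_{\beta^*}$. The nonzero blocks of $\Delta$ are $\mathsf E=\mathsf D[(\beta-\beta^*)\sigma^2]$ and $\mathsf F=\mathsf D[(\beta^2-\beta^{*2})\sigma^2]$. Using $\mathsf A_2^{-1}\preceq mI$ and $\mathsf A_2^{-1}\preceq C\mathsf A_1^{-1}$, we obtain
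$$
\mathrm{KL}\le Cm\operatorname{tr}\{\mathsf A_1^{-1}(\mathsf E^2+\mathsf F^2)\}.
$$

On block $j$, let $\bar\sigma$ be the supremum of $\sigma$. There, $m(\mathsf E^2+\mathsf F^2)\preceq Cd_j^2\bar\sigma^2\mathsf D[\sigma^2]$. The block Laplacian has eigenvalues $4\sin^2(\pi k/(2N^2))\ge4k^2/N^4$ for $0\le k<N^2$. For $\mathsf M\succ0$, the function $\operatorname{tr}\{(\mathsf D+\mathsf M)^{-1}\mathsf D\}$ increases with $\mathsf D\succeq0$. The trace of $\mathsf A_1^{-1}\mathsf D[\sigma^2]$ over the block is therefore at most
$$
1+\sum_{k\ge1}\frac{N\bar\sigma^2}{N\bar\sigma^2+4k^2}\le1+\sqrt N\bar\sigma .
$$
The lemma follows because $\bar\sigma^2(1+\sqrt N\bar\sigma)\le\bar J_j/N$. ∎

**Proof of Theorem 2.** Let $\Omega_m$ be the event that the second inequality of Lemma 3(c) holds for all $i<j$. It depends only on $\sigma$.

Partition $[0,1]$ from the left into intervals $I_i$ with $|I_i|\int_{I_i}J=1$, allowing "$\le$" for the last one. Put $T=\sum|I_i|^3$. For $t\in I_i$ we have $\ell_t\le|I_{i-1}|+|I_i|$, with $|I_0|=0$. By Cauchy–Schwarz, $|I_i|^3\le\int_{I_i}J^{-1}$. Hölder's inequality now gives, for every path,
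$$
\mathcal T_m\le4T\le4m^{-1/2}\int_0^1\sigma_t^{-3}\,dt .\tag{A.6}
$$

Fix a path in $\Omega_m$. On the union $[a,a']$ of the whole blocks inside $I_i$, set
$$
b(t)=c_0T^{-1/2}(t-a)(a'-t),
$$
and set $b=0$ elsewhere. Every interval except possibly the last has length at least $cm^{-1/4}\gg1/N$, and $T\gg N^{-3}$. Hence
$$
\int b\ge cc_0\sqrt T,\qquad\int b'^2\le c_0^2,\qquad
\frac1N\sum_j\bar J_j\sup_{\text{block }j}b^2\le\frac{Cc_0^2}T\sum_i|I_i|^4\Big(1+\int_{I_i}J\Big)\le Cc_0^2 .
$$

Let $\mathbb Q_0$ be the law of $(Z,Y)$ given $\sigma$. Under $\mathbb Q_1$, let $Z$ still be Brownian, but generate $Y$ from $\beta=\arctan(Z+b)$. Choose $c_0\le1$ small. By Lemma 4 and Pinsker's inequality, $\mathbb Q_1$ is within $1/10$ of $\mathbb Q_0$ in total variation. By the Cameron–Martin theorem, the law of $(Z+b,Y)$ under $\mathbb Q_1$ is also within $1/10$ of $\mathbb Q_0$.

Put $\psi(Z)=\int\arctan Z$, $\delta=\int b/34$ and $p=\mathbb Q_0(|\hat\psi-\psi(Z)|\ge\delta)$. The two distance bounds give
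$$
\mathbb Q_0(|\hat\psi-\psi(Z+b)|\ge\delta)\le p+1/5 .
$$
The event $\{\sup|Z|\le3\}$ has probability at least $0.99$. On it, $\psi(Z+b)-\psi(Z)\ge2\delta$, because $0\le b\le1$. Thus $2p+1/5\ge0.99$, so $p\ge1/3$. By (A.6), $\delta\ge c\sqrt{\mathcal T_m}$. ∎

**Proof of Corollary 1.** By stationarity, $\ell_t$ has the law of $\ell_1\wedge t$. Hence $\mathbb E\ell_1^2/3\le\mathbb E\mathcal T_m\le\mathbb E\ell_1^2$, and Theorems 1 and 2 give the order of $\mathcal R_m$.

Sufficiency in (a) follows from (A.6). By continuity of $\sigma$, we have $\sqrt m\,\ell_t^2\to\sigma_t^{-3}\in(0,\infty]$ for $t>0$, so Fatou's lemma gives necessity.

For (b), $\ell_t$ decreases to the length of the longest interval ending at $t$ on which $\sigma$ vanishes. Apply dominated convergence. ∎

### A.3 Proof of Theorem 3

If $V_t\le\bar V$, the Burkholder–Davis–Gundy inequality bounds the conditional $L^p$ norm of $\sup_{t\le s\le t+h}|V_s-V_t|$ by $C(\sqrt{V_th}+h)$. Property (H) follows from
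$$
|\sqrt a-\sqrt b|\le\min\{|a-b|/\sqrt b,\ |a-b|^{1/2}\}.
$$
If $V_t>\bar V$, apply this argument from the first time that $V$ reaches $\bar V$.

The stationary law of $V$ is gamma with shape $\nu$, so $\mathbb P(\sigma_0\le y)\asymp y^{2\nu}\wedge1$. Put $\epsilon=m^{-1/14}$ and $y=(\sqrt m\,\ell^2)^{-1/3}$. Then
$$
\{\ell_1\ge\ell\}=\Big\{\ell^{-1}\int_{1-\ell}^1\sigma_t^3\,dt\le y^3\Big\}.
$$
On this event, $\sigma\le2y$ for at least half of the interval. Markov's inequality gives $\mathbb P(\ell_1\ge\ell)\le Cy^{2\nu}$.

For the reverse bound, let $m^{-1/4}\le\ell\le c_1\epsilon^2$, so that $\ell/y^2\le c_1^{7/3}$. For small $c_1$, property (H) shows that $\sigma$ stays within $y/2$ of $\sigma_{1-\ell}$ with conditional probability at least $1/2$. Hence
$$
\mathbb P(\ell_1\ge\ell)\ge\tfrac12\mathbb P(\sigma_0\le y/2)\ge cy^{2\nu}.
$$

For $\ell=z\epsilon^2\le1$ with $z\ge1$, let $O$ be the time in $[1-\ell,1]$ spent with $V\le4\epsilon^2$. Then $\ell_1\ge\ell$ implies $O\ge\ell/2$, and $\mathbb EO\le C\ell\epsilon^{2\nu}$.

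Started from zero, $V_s$ is gamma with shape $\nu$ and scale of order $s$. By comparison, from any starting point,
$$
\mathbb P(V_s\le4\epsilon^2)\le C(\epsilon^2/s)^{\nu'},\qquad \nu'=\nu\wedge\tfrac12,\quad s\le1 .
$$
Expand $O^p$ over ordered times and use the Markov property. This gives
$$
\mathbb EO^p\le p!\,\mathbb E[O]\,(C\ell z^{-\nu'})^{p-1}.
$$
Taking $p$ large yields $\mathbb P(\ell_1\ge z\epsilon^2)\le C\epsilon^{2\nu}z^{-3}$. This range therefore contributes $O(\epsilon^{4+2\nu})$ to $\mathbb E\ell_1^2$, which is also the order of the contribution from $[c_1\epsilon^2/2,c_1\epsilon^2]$.

Combining these bounds with (A.1), we obtain
$$
\mathbb E\ell_1^2\asymp m^{-1/2}+m^{-\nu/3}\int_{m^{-1/4}}^{m^{-1/7}}\ell^{1-4\nu/3}\,d\ell .
$$
Evaluating the integral and applying Corollary 1 proves the theorem. ∎

### A.4 Proofs of Theorem 4 and Proposition 1

We use two standard facts about Bessel processes (Revuz and Yor, 1999, Chapter XI; Pitman and Yor, 1982). First, $L^\rho$ is a continuous additive functional, supported on the zeros of $\rho$, with $L_T^\rho>0$ for $T>0$ and $L^\rho_\infty=\infty$. Second, the laws of $V$ and $(\gamma/2)^2\rho^2_{1+\cdot}$ on $[0,1]$ are equivalent. The latter follows from Girsanov's theorem, since both initial laws have positive densities.

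#### A.4.1 Limit of the weights

**Lemma 5.** *The limit (3.2) is a constant in $(0,\infty)$. The random measures*
$$
\frac1{Nr_m}\sum_ju_j^2\,\delta_{t_j}\qquad\text{and}\qquad\frac1{Nr_m}\sum_ju_j^4x_{j-1}^3\,\delta_{t_j}
$$
*both converge weakly in probability to $d\Lambda$.*

**Proof.** *Step 1: reduction to a differential equation.* Let $v'=1-Jv^2$ with $v_0=0$, and let $u(t)$ interpolate the $u_j$ linearly. By Theorem 3, Lemma 3(e) and (A.1),
$$
U_m=O_p(r_m),\qquad\max_ju_j^2=O_p(r_m^{2/3})=O_p(N^{-4/7}).\tag{A.7}
$$
On blocks with $x_{j-1}>N^{1/10}$, the ratios of $G_j$, $x_{j-1}^3$ and $J_t$ tend to one uniformly in probability. On the other blocks, all three are at most $N^{1/3}$ w.o.p. Also, w.o.p., $|u(t)-u_j|\le N^{-1}+N^{-1/6}u_j$, and $J_t/N^2\le CN^{-1/2}$. Hence, uniformly in $t$,
$$
u'=1+o_p(1)-\{1+o_p(1)\}Ju^2 .
$$
Comparison with $(1-\eta)v$ and $v/(1-\eta)$ shows that $u/v\to1$ uniformly in probability. By (A.7), the blocks with $x_{j-1}\le N^{1/10}$ have negligible mass in the second measure. It therefore suffices to treat the measures $r_m^{-1}v^2dt$ and $r_m^{-1}Jv^4dt$.

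On any compact set where $V>0$, comparison with a constant-coefficient equation gives $v=O(m^{-1/4})$ almost surely. In particular, this holds at each fixed $t$. Since
$$
\int_0^tJv^4=\int_0^tv^2-v_t^3/3,
$$
it remains to prove $r_m^{-1}\int_0^tv^2\to\Lambda_t$. We already know that this sequence is tight.

*Step 2: the Bessel limit.* Let $\tau_k$ be the inverse of $L^\rho$ at the integer $k$. Let $F_{k,l}$ be the integral over $[\tau_k,\tau_l]$ of the squared solution of $f'=1-\rho^3f^2$ restarted from zero at $\tau_k$. Monotonicity in the initial value gives $F_{0,l}\ge F_{0,k}+F_{k,l}$.

The path segments between successive $\tau_k$ are i.i.d. By Kingman (1973), a nonnegative stationary ergodic superadditive array has a constant almost sure limit $F_{0,k}/k\to c_\nu\in[0,\infty]$. Here $c_\nu>0$, because $F_{0,k}\ge\sum_{i<k}F_{i,i+1}$. Monotone interpolation gives (3.2).

Let $f^\epsilon$ solve the equation with $\epsilon^{-7}\rho^3$ in place of $\rho^3$. Brownian scaling gives
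$$
\frac{\int_0^T(f^\epsilon)^2}{\epsilon^{4+2\nu}L^\rho_T}\ \overset{d}{=}\ \frac{\int_0^{T/\epsilon^2}f^2}{L^\rho_{T/\epsilon^2}}\ \longrightarrow\ c_\nu\qquad(\epsilon\downarrow0).\tag{A.8}
$$

*Step 3: transfer to $V$.* Equivalent changes of measure preserve tightness and convergence in probability. We may thus take $V_t=(\gamma/2)^2\rho_{1+t}^2$ and $\epsilon=m^{-1/14}(\gamma/2)^{-3/7}$. Then $J_t\le\epsilon^{-7}\rho_{1+t}^3$, with equality when $V_t\le\bar V$.

Suppose that $c_\nu=\infty$. With positive probability, $V$ has a zero before time $1/2$. Restart the uncapped equation at the first zero and apply (A.8). Since $v$ dominates the restarted solution, this contradicts tightness. Hence $c_\nu<\infty$.

The difference $|v_t-f^\epsilon_{1+t}|$ is $O(m^{-1/4})$ at $t=0$ and on $\{V\ge\bar V\}$. Elsewhere it is nonincreasing, because the two equations coincide. It is therefore uniformly $O(m^{-1/4})=o(\sqrt{r_m})$.

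Apply (A.8) at $T=1+t$ and $T=1$. The identity $L^\rho_{1+t}-L^\rho_1=(\gamma/2)^{2\nu}L_t$ then gives the limit $\Lambda_t$. ∎

#### A.4.2 Reduction to a martingale

Call nonnegative $\mathcal H_{j+1}$-measurable variables $Z_j$ *negligible* if, uniformly in $j$,
$$
\mathbb E_{j-1}Z_j\le Cx_{j-1}^3\{e(x_{j-1})+x_{j-1}/\sqrt N+o(1)\}
$$
for a bounded function $e$ that vanishes at infinity. For such variables,
$$
N^{-1}\sum_ju_j^4Z_j=o_p(r_m).\tag{A.9}
$$
Indeed, (A.7) handles the blocks with $x_{j-1}\le N^{1/10}$. On the remaining blocks $e(x_{j-1})\to0$ uniformly, and Lemma 5 applies with $\int\sigma\,d\Lambda=0$. Thus $N^{-1}\sum\tilde u_j^4\mathbb E_{j-1}Z_j=o_p(r_m)$. Lenglart's inequality, applied to even and odd indices separately, gives (A.9).

By Lemma 2, $\omega_j^2$ is negligible, so (A.5) gives $\mathcal D_3=o_p(\sqrt{r_m})$. Since $\sigma_1>0$ almost surely, $\mathcal D_4=O_p(m^{-1/4})=o_p(\sqrt{r_m})$.

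Next, we freeze the coefficients in block $j$. Let $P_l^0$ be $a_k\sigma_{t_j}\int g_l\,dB$ plus the noise component of $P_l$, with $\vartheta_1$ replaced by $\vartheta_{1,t_j}$. Put
$$
R_l^0=a_kq_{t_j}\int\tilde g_l\,dW,\qquad\xi_j^0=\sum_{l=1}^{K_j}P_l^0R_l^0 ,
$$
where $k=K_j$. Property (H) gives
$$
\|P_l-P_l^0\|_{p,j}\le C(1+k/\sqrt N),\qquad\|R_l-R_l^0\|_{p,j}\le Ck .\tag{A.10}
$$
We have $\mathbb E^l[P_l^0R_l^0]=0$. The argument of Lemma 1 therefore yields
$$
\|\xi_j-\xi_j^0\|_{2,j}\le C\sqrt k\,\{(x_j+k)^2+\sqrt N\}.
$$
By Lemma 2, $\mathbb E_j(\xi_j-\xi_j^0)^2/N$ is negligible. We may thus replace $\mathcal D_1$ by $N^{-1}\sum u_j^2\xi_j^0$.

In $\mathcal D_2$, dropping $s-t_j$ and freezing $\sigma_\beta$ cost $O_p(N^{-1}+\sqrt{r_m/N})$. The remaining drift part is at most $CN^{-1}\sum u_j$. Split this sum according to whether $\sigma_{t_j}\le\eta$, and apply Cauchy–Schwarz. The first set of blocks has small total length as $\eta\downarrow0$. On the second, Lemma 5 gives $N^{-1}\sum u_j^2=o_p(r_m)$. The drift part is therefore $o_p(\sqrt{r_m})$.

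Consequently, $r_m^{-1/2}(DIB-I\beta)=\sum_j\zeta_j+o_p(1)$, with martingale differences
$$
\zeta_j=r_m^{-1/2}\big\{N^{-1}u_j^2\xi_j^0+u_j\sigma_{\beta,t_j}^\top(\mathbf W_{t_{j+1}}-\mathbf W_{t_j})\big\}.
$$

#### A.4.3 Stable convergence

The two terms of $\zeta_j$ are conditionally uncorrelated, because odd Gaussian moments vanish and the noise is centered. By (A.2) and the independence of the cells,
$$
N^{-1}\mathbb E_j(\xi_j^0)^2=K_jq_{t_j}^2\{N\sigma_{t_j}^2+48R_{11}\vartheta_{1,t_j}^2K_j^2\}+o(1)K_j(x_j+K_j)^2 .
$$
By Lemma 2, its absolute difference from $\Psi_{t_j}x_{j-1}^3$ is negligible. Lemma 5 now gives, weakly in probability,
$$
\sum_j\mathbb E_j[\zeta_j^2]\,\delta_{t_j}\to(\Psi+|\sigma_\beta|^2)\,d\Lambda .\tag{A.11}
$$
Moreover,
$$
\sum_j\mathbb E_{j-1}\zeta_j^4\le C\sum_j\Big(\frac{u_j^4x_{j-1}^3+u_j^2}{Nr_m}\Big)^2\to0\tag{A.12}
$$
in probability, because $d\Lambda$ has no atoms. By Lenglart's inequality, $\sum_j\mathbb E_j\zeta_j^4\to0$ in probability as well.

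Fix $\lambda\in\mathbb R$, $a>0$ and a bounded $\mathcal F_1$-measurable $F$. Replace $\zeta_j$ by zero from the first $j$ at which $\sum_{i\le j}\mathbb E_i\zeta_i^2>a$ or $\lambda^2\mathbb E_j\zeta_j^2>1$. Then
$$
\mathcal E_j=\prod_{i<j}\frac{e^{\mathrm i\lambda\zeta_i}}{\mathbb E_ie^{\mathrm i\lambda\zeta_i}}
$$
is a bounded martingale with $\mathbb E_j|\mathcal E_{j+1}-\mathcal E_j|^2\le C\,\mathbb E_j\zeta_j^2$. On $\{\Sigma<a\}$ the stopping is asymptotically inactive, and (A.11) and (A.12) give
$$
\mathcal E_N-\exp\Big(\mathrm i\lambda\sum_j\zeta_j+\lambda^2\Sigma/2\Big)\to0\quad\text{in probability}.
$$

Let $M_t=\mathbb E[Fe^{-\lambda^2\Sigma/2}\mathbf 1_{\{\Sigma<a\}}\mid\mathcal F_t]$. Since the noise is independent of $\mathcal F_1$, the sequence $M_{t_j}$ is also an $(\mathcal H_j)$-martingale. Hence $\mathbb E[M_1\mathcal E_N]-\mathbb EM_1$ is the sum of the expected products of increments.

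Split this sum according to whether $\sigma_{t_j}\le\eta$. Cauchy–Schwarz and (A.11) give
$$
\limsup_m\big|\mathbb E[M_1\mathcal E_N]-\mathbb EM_1\big|\le C\Big(\mathbb E\int_0^1\mathbf 1_{\{\sigma_t\le\eta\}}\,d\langle M\rangle_t\Big)^{1/2}.
$$
In a Brownian filtration, $\langle M\rangle$ is absolutely continuous. The zero set of $\sigma$ is Lebesgue null, so the right side tends to zero with $\eta$. Letting $a\to\infty$, we obtain
$$
\mathbb E\big[Fe^{\mathrm i\lambda\sum_j\zeta_j}\big]\to\mathbb E\big[Fe^{-\lambda^2\Sigma/2}\big],
$$
which is the asserted stable convergence.

For the last statement of Theorem 4, Lemmas 3(e) and 5 give $\mathcal T_m/r_m\ge c\Lambda_1+o_p(1)$. The claim then follows from Theorem 2. ∎

**Proof of Proposition 1.** The limit of $U_m/r_m$ is contained in Lemma 5. From (A.10) and $Q_l=R_l+\beta_{t_j}\tilde P_l$,
$$
\|P_lQ_l-P_l^0R_l^0\|_{2,j}\le C\{(x_j+K_j)^2+\sqrt N\}.
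$$
Lemma 2 and Cauchy–Schwarz then give
$$
\mathbb E_{j-1}\Big|N^{-1}\sum_l\{P_l^2Q_l^2-(P_l^0R_l^0)^2\}\Big|\le C\big(x_{j-1}^4/\sqrt N+x_{j-1}^2\big),
$$
so this difference is negligible.

The sum $\sum_l(P_l^0R_l^0)^2$ has conditional mean $\mathbb E_j(\xi_j^0)^2$, and its $\|\cdot\|_{2,j-1}$ norm is at most $CNx_{j-1}^3$. By the bound in (A.12), it may be replaced by that conditional mean. The calculation leading to (A.11) now gives $\hat S_m/r_m\to\int_0^1\Psi_t\,d\Lambda_t$. ∎
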